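\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of quantitative inconsistent feasibility\\ for averaged mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sipo\c s obtained a uniform rate of asymptotic regularity for a composition of averaged mappings on a Hilbert space, each of which has approximate fixed points. We prove his theorem using only the Cauchy--Schwarz inequality and the Banach contraction principle. The proof also gives a rate in closed form, which has the optimal order $\eps^{-4}$ when each of the mappings has a fixed point.
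\end{abstract}

\section{Introduction}

A self-mapping $R$ of a Hilbert space $X$ is {\it asymptotically regular} \cite{BroPet66} if
$$\lim_{n\to\infty}\|R^nx-R^{n+1}x\|=0$$
for every $x\in X$. This property can hold even when $R$ has no fixed point, which makes it a natural thing to ask of an algorithm run on a problem with no solution.

The basic example is the composition of the projections onto finitely many nonempty closed convex sets. The sets need not have a common point, and one then speaks of {\it inconsistent feasibility}. Bauschke \cite{Bau03} proved that such a composition is always asymptotically regular, confirming a conjecture from \cite{BauBorLew97}. His theorem was extended in \cite{BauMarMofWan12} to firmly nonexpansive mappings with approximate fixed points, and the further extension to averaged mappings follows from work of Bauschke and Moursi \cite{BauMou20}. These proofs all rest on the Br\'ezis--Haraux theorem \cite{BreHar76} about the range of a sum of monotone operators.

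A {\it rate of asymptotic regularity} assigns to each $\eps>0$ an index from which on $\|R^nx-R^{n+1}x\|\leq\eps$. Using proof mining, Kohlenbach \cite{Koh19} found such rates for projections and for firmly nonexpansive mappings; for projections his rate has degree eight in $1/\eps$. Sipo\c s \cite[Theorem 2.8]{Sip20} then found one for averaged mappings, and this is the result that concerns us. Its proof represents the mappings as reflected resolvents of cocoercive operators and proves a quantitative form of rectangularity. Together with the sum rule and Minty's theorem, this bounds the approximate fixed points of a composition of two mappings. The bound is then iterated and inserted, along with a modulus of strong nonexpansiveness, into \cite[Theorem 1]{Koh19}. The later extension to a wider class of mappings in \cite{Sip23} also goes through rectangularity, and we know of no earlier proof that avoids monotone operator theory.

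In this note we give a direct proof. The main observation is Lemma~\ref{growth}: an averaged mapping with a fixed point increases the {\it squared norm} by at most a constant. Since all distances here are measured from the origin, these estimates add up under composition, whether or not there is a common fixed point. One use of the contraction principle then gives approximate fixed points of the whole composition (Proposition~\ref{afp}), and a telescoping sum (Lemma~\ref{orbits}) gives the rate (Theorem~\ref{main}). In Corollary~\ref{sipos} we check that the same estimates yield the exact rate stated in \cite{Sip20}. For $m$ mappings, each with a fixed point, that rate has order $\eps^{-(3\cdot2^{m-1}+2)}$. The new one has order $\eps^{-4}$ for every $m$, and Example~\ref{sharp} shows that this is optimal.

Several of the devices are borrowed. Completing the square, as in Lemma~\ref{growth}, is also what makes cocoercive operators rectangular \cite{BreHar76}. Approximating a nonexpansive mapping by contractions is classical (see Browder \cite{Bro67}), and here it takes the place of the regularized equation in \cite{BreHar76,Sip20}. Lemma~\ref{orbits} is the usual telescoping argument for averaged iterations, and we claim no novelty for it: see \cite[Proposition 11]{ComSotVai14} for the case of a fixed point and \cite{ParRyu23} for estimates of this kind without fixed points.

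\section{Main results}

We first recall two textbook facts \cite[Propositions 4.35 and 4.46]{BauCom17}, with their proofs. Throughout, $X$ is a real Hilbert space and $\N=\{0,1,2,\ldots\}$. For $\alpha\in(0,1)$, a mapping $R:X\to X$ is {\it $\alpha$-averaged} if $R=(1-\alpha)id_X+\alpha T$, where $T$ is {\it nonexpansive}, that is, $1$-Lipschitz. The first fact is that in this case, with $a:=\alpha/(1-\alpha)$,
\begin{equation}\label{av}
\|(x-Rx)-(y-Ry)\|^2\leq a\left(\|x-y\|^2-\|Rx-Ry\|^2\right)\qquad\text{for all }x,y\in X.
\end{equation}
Indeed, for $u:=x-y$ and $v:=Tx-Ty$, the left-hand side is $\alpha^2\|u-v\|^2$, while
$$\|Rx-Ry\|^2=(1-\alpha)\|u\|^2+\alpha\|v\|^2-\alpha(1-\alpha)\|u-v\|^2\leq\|u\|^2-\alpha(1-\alpha)\|u-v\|^2.$$
Note that \eqref{av} implies that $R$ is nonexpansive, and that it remains true when a constant vector is added to $R$.

The second fact is that if $U$ and $V$ satisfy \eqref{av} with constants $a$ and $a'$, then $V\circ U$ satisfies it with constant $a+a'$. To see this, put $s:=\|x-y\|^2-\|Ux-Uy\|^2$ and $s':=\|Ux-Uy\|^2-\|VUx-VUy\|^2$. The triangle and Cauchy--Schwarz inequalities give
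$$\|(x-VUx)-(y-VUy)\|^2\leq\left(\sqrt{as}+\sqrt{a's'}\right)^2\leq(a+a')(s+s').$$

\begin{lemma}\label{growth}
Let $S:X\to X$ satisfy \eqref{av} with constant $a>0$, and let $Sq=q$. Then for all $x\in X$,
$$\|Sx\|^2\leq\|x\|^2+a\|q\|^2.$$
\end{lemma}

\begin{proof}
Put $w:=Sx-x$. By \eqref{av} with $y=q$, and since $\|w-aq\|^2\geq0$,
\[
\|Sx\|^2-\|x\|^2=\|Sx-q\|^2-\|x-q\|^2+2\langle w,q\rangle\leq-\frac{\|w\|^2}a+2\langle w,q\rangle\leq a\|q\|^2.\qedhere
\]
\end{proof}

We shall work under the hypotheses of \cite[Theorem 2.8]{Sip20}, which are the following.
\begin{itemize}
\item[(H)] We are given $m\geq2$ and, for $1\leq i\leq m$, a number $\alpha_i\in(0,1)$ and an $\alpha_i$-averaged mapping $R_i:X\to X$. We are also given $K:(0,\infty)\to(0,\infty)$ such that for each $i$ and each $\eta>0$, some $q\in X$ satisfies $\|q\|\leq K(\eta)$ and $\|q-R_iq\|\leq\eta$.
\end{itemize}
In this setting we write
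$$R:=R_m\circ\ldots\circ R_1,\qquad a_i:=\frac{\alpha_i}{1-\alpha_i},\qquad A:=a_1+\ldots+a_m,$$
so that $R$ satisfies \eqref{av} with constant $A$.

\begin{proposition}\label{afp}
Assume {\rm(H)}. Then for all $\eta$, $r>0$ there is a $p\in X$ with
$$\|p\|\leq r\qquad\text{and}\qquad\|p-Rp\|\leq m\eta+\frac{AK(\eta)^2}{2r}.$$
\end{proposition}

\begin{proof}
Choose $q_i$ with $\|q_i\|\leq K(\eta)$ and $\|q_i-R_iq_i\|\leq\eta$. The translate $S_ix:=R_ix+(q_i-R_iq_i)$ fixes $q_i$ and satisfies \eqref{av} with constant $a_i$. Put $S:=S_m\circ\ldots\circ S_1$. Applying Lemma~\ref{growth} and the inequality $\|S_iy-R_iz\|\leq\|y-z\|+\eta$ once for each $i$, we get, for all $x\in X$,
$$\|Sx\|^2\leq\|x\|^2+AK(\eta)^2\qquad\text{and}\qquad\|Sx-Rx\|\leq m\eta.$$
Let $\lambda:=AK(\eta)^2/(2r^2)$ and let $p$ be the fixed point of the contraction $S/(1+\lambda)$. Then $Sp=(1+\lambda)p$, so
$$2\lambda\|p\|^2\leq\|Sp\|^2-\|p\|^2\leq AK(\eta)^2=2\lambda r^2.$$
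Hence $\|p\|\leq r$ and $\|p-Rp\|\leq\|Sp-Rp\|+\|p-Sp\|\leq m\eta+\lambda r$.
\end{proof}

To pass from one approximate fixed point to an arbitrary starting point, we compare their orbits.

\begin{lemma}\label{orbits}
Let $R:X\to X$ satisfy \eqref{av} with constant $A>0$. Then for all $x$, $p\in X$ and $n\in\N$,
$$\|R^nx-R^{n+1}x\|\leq\|p-Rp\|+\|x-p\|\sqrt{\frac A{n+1}}.$$
\end{lemma}

\begin{proof}
Put $u_k:=R^kx-R^{k+1}x$ and $v_k:=R^kp-R^{k+1}p$. Summing \eqref{av} over the pairs $(R^kx,R^kp)$ gives
$$\sum_{k=0}^n\|u_k-v_k\|^2\leq A\|x-p\|^2,$$
so $\|u_k-v_k\|\leq\|x-p\|\sqrt{A/(n+1)}$ for some $k\leq n$. As $R$ is nonexpansive, the step lengths along each orbit are nonincreasing. Thus $\|u_n\|\leq\|u_k\|\leq\|v_k\|+\|u_k-v_k\|\leq\|v_0\|+\|u_k-v_k\|$.
\end{proof}

\begin{theorem}\label{main}
For $A$, $b$, $\eps>0$, $m\geq2$ and $K:(0,\infty)\to(0,\infty)$, set
$$\Gamma_{m,A,K,b}(\eps):=\left\lceil\frac{4A}{\eps^2}\left(b+\frac{2A}\eps K\left(\frac\eps{4m}\right)^2\right)^2\right\rceil.$$
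Assume {\rm(H)}, and let $b>0$ and $x\in X$ with $\|x\|\leq b$. Then for all $\eta$, $r>0$ and $n\in\N$,
\begin{equation}\label{est}
\|R^nx-R^{n+1}x\|\leq m\eta+\frac{AK(\eta)^2}{2r}+(b+r)\sqrt{\frac A{n+1}}.
\end{equation}
In particular, $\|R^nx-R^{n+1}x\|\leq\eps$ whenever $\eps>0$ and $n\geq\Gamma_{m,A,K,b}(\eps)$.
\end{theorem}

\begin{proof}
For \eqref{est}, apply Lemma~\ref{orbits} to the point $p$ of Proposition~\ref{afp}. If $\eta:=\eps/(4m)$, $r:=2AK(\eta)^2/\eps$ and $n\geq\Gamma_{m,A,K,b}(\eps)$, then the three terms in \eqref{est} are at most $\eps/4$, $\eps/4$ and $\eps/2$.
\end{proof}

We now have a uniform rate, and unlike the one in \cite{Sip20} it needs no bound on $\|x-Rx\|$. To recover the statement of \cite{Sip20} with its own constants, it remains to see that those constants are large enough. We recall them, with the auxiliary functions $\Theta$, $\Phi$, $\varphi$ and $\omega$ of that paper written out in terms of the $a_i$ and the partial sums $A_j:=a_1+\ldots+a_j$. Let $\Psi_1:=K$ and, for $1\leq j<m$ and $\delta>0$,
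$$\Psi_{j+1}(\delta):=(1+A_j)\,B\max\left(\sqrt2,\frac{4B}\delta\right)+A_jL+\frac\delta8,$$
where the positive numbers $L$ and $B$ are given by
\begin{align*}
L&:=\max\left(\Psi_j(\delta/4),K(\delta/4)\right)+\delta/8,\\
B^2&:=L^2+4L\left(\delta/4+a_{j+1}L+\sqrt{a_{j+1}^2L^2+3a_{j+1}L\delta/8}\right).
\end{align*}
For $b$, $d>0$, the rate of \cite{Sip20} is
$$\Sigma(\eps):=\left\lceil\frac{18b+12\Psi_m(\eps/6)}\eps-1\right\rceil\cdot\left\lceil\frac{4Ad^2\left(27b+18\Psi_m(\eps/6)\right)^2}{\eps^4}\right\rceil.$$

\begin{corollary}[{\cite[Theorem 2.8]{Sip20}}]\label{sipos}
Assume {\rm(H)}, and let $b$, $d>0$ and $x\in X$ with $\|x\|\leq b$ and $\|x-Rx\|\leq d$. Then $\|R^nx-R^{n+1}x\|\leq\eps$ whenever $\eps>0$ and $n\geq\Sigma(\eps)$.
\end{corollary}

\begin{proof}
Dropping terms in the definition gives $\Psi_{j+1}(\delta)\geq4(1+A_j)(1+a_{j+1})L^2/\delta$. It follows that
\begin{equation}\label{psi}
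\Psi_j(\delta)\geq(1+A_j)\,K(\delta/4^{j-1})^2/\delta\qquad(2\leq j\leq m,\ \delta>0).
\end{equation}
For $j=2$ this holds because $L\geq K(\delta/4)$. For the induction step, $L^2\geq\Psi_j(\delta/4)\cdot\delta/4$ gives $\Psi_{j+1}(\delta)\geq(1+a_{j+1})\Psi_j(\delta/4)$, and $(1+a_{j+1})(1+A_j)\geq1+A_{j+1}$.

Take $\delta:=\eps/6$, $\eta:=\delta/4^{m-1}$ and $r:=\Psi_m(\delta)$. Then $m\eta\leq\delta/2$ and, by \eqref{psi}, $AK(\eta)^2/(2r)\leq\delta/2$. So Proposition~\ref{afp} gives a $p$ with $\|p\|\leq r$ and $\|p-Rp\|\leq\eps/6$.

Since step lengths are nonincreasing, we may assume that $\|x-Rx\|>\eps$. Then $d>\eps$, and also
$$\eps<2\|x-p\|+\|p-Rp\|\leq2(b+r)+\eps/6,$$
so the first factor of $\Sigma(\eps)$ is at least $1$. Therefore $n\geq\Sigma(\eps)\geq4A(b+r)^2/\eps^2$, and Lemma~\ref{orbits} yields $\|R^nx-R^{n+1}x\|\leq\eps/6+\eps/2\leq\eps$.
\end{proof}

Finally, suppose that each $R_i$ has a fixed point, as projections do, and take $K$ to be constant. As $\delta\to0$, the recursion shows that $\Psi_j(\delta)$ has order $\delta^{-(2^{j-1}-1)}$. Hence $\Sigma(\eps)$ has order $\eps^{-(3\cdot2^{m-1}+2)}$, whereas $\Gamma_{m,A,K,b}(\eps)$ has order $\eps^{-4}$. The exponent $4$ cannot be lowered, even for two firmly nonexpansive (that is, $(1/2)$-averaged) mappings. Our example uses the shift, a familiar test case for averaged iterations (cf.\ \cite{ComSotVai14}).

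\begin{example}\label{sharp}
Let $X=\ell^2(\N)$, with standard basis $(e_j)$ and right shift $Ve_j=e_{j+1}$, and let $\kappa>0$. Let $R_1:=(id_X+V)/2$ and let $R_2$ be the projection onto the hyperplane $\{x:\langle x,e_0\rangle=\kappa\}$. These mappings are $(1/2)$-averaged and fix $0$ and $\kappa e_0$ respectively, so (H) holds with $K\equiv\kappa$.

The composition $R$ is affine, with $R0=\kappa e_0$. Its linear part sends $e_0$ to $e_1/2$ and agrees with $R_1$ on the invariant subspace $e_0^\perp$. Hence
$$R^{n+2}0-R^{n+1}0=\frac\kappa2R_1^ne_1=\frac\kappa{2^{n+1}}\sum_{j=0}^n\binom nje_{j+1},$$
and the norm of this vector is
$$\frac\kappa{2^{n+1}}\binom{2n}n^{1/2}\sim\frac\kappa2(\pi n)^{-1/4}.$$
Thus any rate of asymptotic regularity for the orbit of $0$ is at least a positive constant times $\kappa^4/\eps^4$ for small $\eps$.
\end{example}

\end{document}
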